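# Optimal Squared Error of Differentially Private Histograms: The Value of Two Extra Bins

Claude

*Autonomous unpublished manuscript*

**Abstract** A histogram summarizes $n$ ordered counts with a small number of bins. This paper asks by how much the squared error of a differentially private histogram with $k+s$ bins must exceed that of the best non-private histogram with $k$ bins. We determine the worst-case expected excess up to absolute constant factors, assuming that $k\ge4$, $\epsilon\le1$, and $\Lambda=\min\{n/k,\epsilon/\delta\}$ is above an absolute constant. For unrestricted counts under $(\epsilon,\delta)$-differential privacy, the excess is infinite for $s=0$, it is $\Theta(kn/\epsilon^2)$ for $s=1$, and it is $\Theta\big(k^2\ln^2\Lambda/(\min\{s,k\}\epsilon^2)\big)$ for $s\ge2$.

Under pure differential privacy, we also determine the excess for every $s$ when the counts are bounded by $F$, provided that $n\epsilon F/k$ is above the same constant. For $s=0$ and $F\ge1/\epsilon$ it is $\Theta(kF\ln(n/k)/\epsilon)$, whereas the excess guaranteed by Xu et al. for StructureFirst is never below $(k-1)nF^2/2$. Our mechanisms take $O(n^2k)$ arithmetic operations, except for the one for $s=1$, which is not efficient.

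**Keywords** Differential privacy · Histogram · Squared error · Lower bounds

## 1 Introduction

Hospitals and statistical agencies often describe a sensitive attribute, such as age or income, by a histogram. Differential privacy (DP) [7] protects the people behind such a summary, but the protection must cover the positions of the bins as well as their heights. The natural benchmark for accuracy is $\mathrm{OPT}_k(x)$, the least sum of squared errors (SSE) of a $k$-bin histogram on the count sequence $x=(x_1,\dots,x_n)$.

Xu et al. [20] proposed two mechanisms for this task. NoiseFirst perturbs the counts and fits a histogram to the result. StructureFirst selects the bin boundaries privately and then perturbs the heights. Their main accuracy result [20, Theorem 3] assumes that all counts are at most $F$, and bounds the expected SSE of StructureFirst by

$$\mathrm{OPT}_k(x)+\frac{8(k-1)^3(2F+1)^2}{\epsilon_1\big(8(k-1)(2F+1)-\epsilon_1nF^2\big)}+\frac{2k}{\epsilon_2^2},\qquad \epsilon_1+\epsilon_2=\epsilon. \tag{1}$$

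The bound needs a positive denominator in the middle term. Maximizing that denominator over $\epsilon_1$ shows that the term is then at least $(k-1)nF^2/2$. Publishing the constant $F/2$ already has SSE at most $nF^2/4$, so (1) leaves the price of privacy undetermined. It also raises the question of whether $F$ has to appear at all. The following informal example suggests that the answer depends on the number of published bins.

*Example 1* Suppose that a long sequence is zero except for two distant interior counts, $M$ and $M+d$. Three bins can isolate one of them, and isolating the smaller one costs about $2Md$ more. When $d$ is well below $1/\epsilon$, a private mechanism cannot tell which is smaller, so its excess grows with $M$. Five bins isolate both counts, and no comparison is needed.

We show that two extra bins remove the dependence on $F$ for every $k$ and every input, and that one extra bin does so only at a cost linear in $n$. Let $\mathcal E_s$ be the least worst-case expected excess over $\mathrm{OPT}_k$ of an $(\epsilon,\delta)$-DP mechanism that publishes at most $k+s$ bins. Put

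$$\Lambda=\min\Big\{\frac{n\min\{1,\epsilon F\}}{k},\ \frac{\epsilon}{\delta}\Big\},\qquad L=\ln\Lambda,\qquad F_*=\min\Big\{F,\frac n\epsilon\Big\}, \tag{2}$$

where $F=\infty$ and $\delta=0$ are allowed. Table 1 gives our main result, which is proved as Theorem 5.

**Table 1** Order of $\mathcal E_s$ for $k\ge4$, $0<\epsilon\le1$ and $\Lambda\ge e^{10}$

| Bins | Unrestricted counts, $\delta\ge0$ | Counts at most $F$, $\delta=0$ |
|---|---|---|
| $k$ | $\infty$ | $\dfrac{kFL}{\epsilon}$ |
| $k+1$ | $\dfrac{kn}{\epsilon^2}$ | $\dfrac{kF_*}{\epsilon}\min\Big\{L,\ \ln\dfrac{en}{\epsilon F_*}\Big\}$ |
| $k+s$, $s\ge2$ | $\dfrac{k^2L^2}{\min\{s,k\}\,\epsilon^2}$ | $\min\Big\{\dfrac{kFL}{\epsilon},\ \dfrac{k^2L^2}{\min\{s,k\}\,\epsilon^2}\Big\}$ |

In particular, $2k$ bins give excess $O(kL^2/\epsilon^2)$ for counts of any size, and no number of bins does better when the counts are unrestricted. For fixed $\delta>0$, this bound does not grow with $n$. For unrestricted counts and $s\ge2$, the optimal mechanism turns out to be NoiseFirst, given more bins and a suitable noise distribution.

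Section 2 fixes notation. Sections 3, 4 and 5 give mechanisms for $s\ge2$, $s=0$ and $s=1$, respectively. Section 6 proves the lower bounds, and Section 7 combines the results. Section 8 discusses earlier work, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Histogram Construction

The input is a sequence $x\in\{0,1,\dots,F\}^n$, where $F$ is a positive integer or $\infty$, and $1\le k\le n$. We write $\|\cdot\|$ for the Euclidean norm and $u_+=\max\{u,0\}$. All constants hidden in asymptotic notation are absolute.

A *structure* is a set $P\subseteq\{1,\dots,n-1\}$ of *cuts*. Its bins are the integer intervals $(l,l']$ between consecutive points of $\bar P=P\cup\{0,n\}$. A *histogram with at most $m$ bins* is a vector in $\mathbb R^n$ that is constant on the bins of a structure with at most $m-1$ cuts.

Let $\Pi_P$ be the orthogonal projection that replaces each entry by the mean of its bin, and let $f(P)=\|x-\Pi_Px\|^2$. If $h$ is constant on the bins of $P$, then

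$$\|h-x\|^2=f(P)+\|h-\Pi_Px\|^2. \tag{3}$$

Hence $\mathrm{OPT}_k(x)=\min_{|P|=k-1}f(P)$. The dynamic program of Jagadish et al. [13] finds a closest histogram with at most $m$ bins in $O(n^2m)$ operations.

The *excess* of $h$ is $\|h-x\|^2-\mathrm{OPT}_k(x)$. We measure a noise vector $z$ by how much of it a histogram can capture:

$$N_m(z)=\max_{|P|\le m-1}\|\Pi_Pz\|,\qquad \|\Pi_Pz\|^2=\sum_{B\text{ bin of }P}\frac{\big(\sum_{i\in B}z_i\big)^2}{|B|}.$$

### 2.2 Differential Privacy

Two inputs are neighbors if their $\ell_1$ distance is 1. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(x)\in A]\le e^\epsilon\Pr[\mathcal M(x')\in A]+\delta$$
for all neighbors $x,x'$ and all events $A$. The case $\delta=0$ is called pure DP, or $\epsilon$-DP. We assume $0<\epsilon\le1$ and $0\le\delta<1$ throughout, and define

$$\mathcal E_s=\inf_{\mathcal M}\ \sup_x\ \big(\mathbb E\|\mathcal M(x)-x\|^2-\mathrm{OPT}_k(x)\big).$$

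The infimum is over $(\epsilon,\delta)$-DP mechanisms whose output always has at most $k+s$ bins.

The *sensitivity* of a function is its largest change between neighbors, measured in $\ell_1$ for vectors. We use post-processing, basic composition and group privacy [8], together with three known mechanisms.

- **Laplace mechanism** [7]. Adding independent $\mathrm{Lap}(1/\epsilon)$ noise to each coordinate of a function of sensitivity 1 is $\epsilon$-DP.
- **Truncated Laplace mechanism** [10, Theorem 1]. Let $0<\delta<1/2$ and $A=\epsilon^{-1}\ln\big(1+\frac{e^\epsilon-1}{2\delta}\big)$. Adding noise with density proportional to $e^{-\epsilon|u|}$ on $[-A,A]$ to a real function of sensitivity 1 is $(\epsilon,\delta)$-DP.
- **Exponential mechanism** [17]. Suppose each element $\omega$ of a finite set $\Omega$ has a cost $c(\omega)$ of sensitivity at most $\Delta$. Sampling $\omega$ with probability proportional to $e^{-\epsilon c(\omega)/(2\Delta)}$ is $\epsilon$-DP. For $u\ge0$, the regret $c(\omega)-\min c$ exceeds $\frac{2\Delta}{\epsilon}(\ln|\Omega|+u)$ with probability at most $e^{-u}$. Consequently,

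$$\big(\mathbb E\,(c(\omega)-\min c)^2\big)^{1/2}\le\frac{2\Delta}{\epsilon}\,(\ln|\Omega|+2). \tag{4}$$

We also use the standard estimate

$$\sum_{i\le k}\binom{m}{i}\le(e\nu/k)^k\qquad\text{for every real }\nu\ge\max\{m,k\}. \tag{5}$$

## 3 NoiseFirst with Extra Bins

Algorithm 1 is the NoiseFirst mechanism of [20], run with $k+s$ bins and with a choice of two noise distributions.

**Algorithm 1** NoiseFirst (sequence $x$, parameters $k,s,\epsilon,\delta$)

1. Release $y=x+z$, where $z$ is the noise of Lemma 2 or of Lemma 3.
2. Return a histogram $h$ with at most $k+s$ bins that minimizes $\|y-h\|$.

### 3.1 Accuracy Analysis

The first lemma is deterministic. Its idea is that two spare cuts can isolate any one interval. If the fitted histogram is far from the benchmark, the spare cuts therefore buy a gain that is quadratic in that distance, while the damage from the noise is only linear in it.

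**Lemma 1** *Let $x,z\in\mathbb R^n$, $s\ge2$ and $m=2k+s-1$. If $h$ is a closest histogram to $y=x+z$ with at most $k+s$ bins, then*
$$\|h-x\|^2\le\mathrm{OPT}_k(x)+\frac{4m}{\lfloor s/2\rfloor}\,N_m(z)^2 .$$

*Proof* Let $h^*$ be an optimal $k$-bin histogram for $x$. Let $R$ be the union of the structures of $h$ and $h^*$, which has at most $m$ bins. Put
$$u=\Pi_Ry,\qquad v=\Pi_Rx,\qquad a=\|v-h^*\|,\qquad \eta=\|u-v\|\le N_m(z).$$
By (3), the excess of $h$ equals $\|v-h\|^2-a^2$.

Let $t=\lfloor s/2\rfloor$ and $\theta=t/m$. Choose the $t$ bins of $R$ that contribute most to $\|u-h^*\|^2$, or all bins if there are fewer than $t$. Let $g$ equal $u$ on the chosen bins and $h^*$ elsewhere. Then $g$ has at most $k+2t\le k+s$ bins, and
$$\|u-g\|^2\le(1-\theta)\|u-h^*\|^2\le(1-\theta)(a+\eta)^2 .$$

Both $g$ and $h$ are constant on the bins of $R$, and $\|y-h\|\le\|y-g\|$. Applying (3) to $y$ gives $\|u-h\|\le\|u-g\|$. Therefore
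$$\|v-h\|\le\eta+\sqrt{1-\theta}\,(a+\eta)\le\sqrt{1-\theta}\cdot a+\sqrt\theta\cdot\frac{2\eta}{\sqrt\theta}.$$
The Cauchy–Schwarz inequality yields $\|v-h\|^2\le a^2+4\eta^2/\theta$. □

### 3.2 Noise Injection

It remains to make $N_m(z)$ small. Independent Laplace noise is enough for pure DP.

**Lemma 2** *If $z_1,\dots,z_n$ are independent $\mathrm{Lap}(1/\epsilon)$ variables and $m\ge k$, then*
$$\mathbb E\,N_m(z)^2\le100\,m\ln^2(en/k)/\epsilon^2.$$

*Proof* For an interval $B$ of length $\ell$, let $W_B=\epsilon\,|\sum_{i\in B}z_i|/\sqrt\ell$. The Laplace moment generating function gives
$$\mathbb Ee^{W_B/2}\le2\big(1-\tfrac1{4\ell}\big)^{-\ell}\le\tfrac83.$$
Integrating the resulting tail bound gives $\mathbb E(W_B-u)_+^2\le\frac{64}3e^{-u/2}$ for $u\ge0$.

Set $u_\ell=2\ln(n\ell^2/k)$ and $Y=\sum_B(W_B-u_{|B|})_+^2$, where the sum is over all intervals. There are at most $n$ intervals of each length, so
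$$\mathbb EY\le\frac{64}{3}\,k\sum_{\ell\ge1}\ell^{-2}\le36k .$$
Moreover,
$$u_\ell=6\ln(n/k)+4\ln(\ell k/n)\le6\ln(n/k)+4\sqrt{\ell k/n}.$$
The bin lengths of a structure sum to $n$. For every $P$ with at most $m$ bins, the triangle inequality therefore gives
$$\epsilon\|\Pi_Pz\|=\Big(\sum_{B\text{ bin of }P}W_B^2\Big)^{1/2}\le6\sqrt m\,\ln(n/k)+4\sqrt k+\sqrt Y .$$
The right side does not depend on $P$, and its root mean square is at most $10\sqrt m\ln(en/k)$. □

For $\delta>0$, we remove the dependence on $n$ by perturbing Haar coefficients, as in [19], with a budget that varies by level, as in [5]. Long intervals need little budget, because $N_m$ divides their squared noise by their length.

**Lemma 3** *For $\delta>0$ there is an $(\epsilon,\delta)$-DP release $y=x+z$ such that, with probability 1 and for all $m$,*
$$N_m(z)^2\le6400\,m\ln^2(1+\epsilon/\delta)/\epsilon^2 .$$

*Proof* Pad $x$ with zeros to length $2^J<2n$. For $1\le j\le J$, level $j$ contains one vector for each dyadic interval of length $2^j$. This vector is $1$ on the left half of the interval, $-1$ on the right half, and $0$ elsewhere. Level $J+1$ contains the all-ones vector. Together these vectors form an orthogonal basis.

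For each $\psi$ of level $j$, add to $\langle x,\psi\rangle$ independent truncated Laplace noise $\xi_\psi$ with parameters
$$\Big(\frac{\epsilon}{j(j+1)},\ \frac{\delta}{j(j+1)}\Big).$$
One record changes one coefficient per level, by 1. Since $\sum_j1/(j(j+1))\le1$, the release is $(\epsilon,\delta)$-DP. Inverting the transform and discarding the padding gives $z=\sum_\psi\xi_\psi\psi/\|\psi\|^2$ on the first $n$ coordinates.

Put $\lambda=\ln(1+\epsilon/\delta)/\epsilon$. Since $e^u-1\le2u$ on $[0,1]$, we have $|\xi_\psi|\le j(j+1)\lambda$ at level $j$.

Fix an interval $B$. At a level $j\le J$, at most two vectors have a nonzero sum over $B$. Each such sum has absolute value at most $\min\{|B|,2^{j-1}\}\le\sqrt{|B|\,2^{j-1}}$, and $\|\psi\|^2=2^j$. So level $j$ contributes at most $j(j+1)\lambda\,2^{(1-j)/2}\sqrt{|B|}$ to $|\sum_{i\in B}z_i|$. The same bound holds for $j=J+1$, because $|B|/2^J\le\sqrt{|B|/2^J}$. Finally,
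$$\sum_{j\ge1}j(j+1)2^{(1-j)/2}=\frac{2}{(1-2^{-1/2})^3}<80 .$$
Each bin thus contributes at most $6400\lambda^2$ to $\|\Pi_Pz\|^2$. □

**Theorem 1** *Let $2\le s\le2k$. With the better of the two noise distributions, Algorithm 1 is $(\epsilon,\delta)$-DP and takes $O(n^2k)$ operations. For every count sequence $x$,*
$$\mathbb E\|h-x\|^2\le\mathrm{OPT}_k(x)+O\Big(\frac{k^2}{s\,\epsilon^2}\min\Big\{\ln^2\frac{en}k,\ \ln^2\Big(1+\frac\epsilon\delta\Big)\Big\}\Big).$$

*Proof* Line 2 is post-processing. In Lemma 1 we have $k\le m\le4k$ and $\lfloor s/2\rfloor\ge s/3$. Now apply Lemma 2 or Lemma 3. □

Neither noise distribution depends on $k$ or $s$. A single release therefore meets its bound for all values of these parameters.

## 4 StructureFirst with Joint Selection

With no extra bins, we use the bound $F$. StructureFirst divides its budget among $k-1$ separate boundary selections. Selecting all boundaries in one step is better. This is a routine use of the exponential mechanism, and we include it because Section 6 shows that it is optimal.

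**Algorithm 2** Joint-StructureFirst (sequence $x$, parameters $k,\epsilon,F$)

1. Let $w=\lceil1/(\epsilon F)\rceil$. Let $\Omega$ contain all structures with at most $k-1$ cuts, each a multiple of $w$.
2. Select $P\in\Omega$ by the exponential mechanism with cost $f$, sensitivity $2F$ and budget $\epsilon/2$.
3. Add $\mathrm{Lap}(2/\epsilon)$ noise to each bin total, divide by the bin length, and clip to $[0,F]$. Return the resulting histogram.

**Theorem 2** *Let $F<\infty$ and $\nu=n\min\{1,\epsilon F\}\ge k$. Algorithm 2 is $\epsilon$-DP, returns at most $k$ bins, and takes $O(n^2k)$ operations. Its expected excess is $O\big(kF\ln(e\nu/k)/\epsilon\big)$.*

*Proof* If $A$ is a symmetric matrix and $x'=x\pm e_i$, then
$$x'^{\top}Ax'-x^\top Ax=\pm\big((Ax)_i+(Ax')_i\big). \tag{6}$$
Taking $A=I-\Pi_P$ shows that $f(P)$ has sensitivity at most $2F$. Privacy follows by composition.

The sampling weight of $P$ is a product over its bins. Replacing $(\min,+)$ by $(+,\times)$ in the dynamic program of [13] and sampling backward therefore implements line 2 in $O(n^2k)$ operations. A similar device appears in [11].

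For accuracy, divide the domain into blocks of length $w$, with the last block possibly shorter. Take an optimal $k$-bin histogram and replace its values in each block by the last value of that block. The result has a structure in $\Omega$, and at most $k(w-1)$ entries have changed. All values lie in $[0,F]$, so
$$\min_\Omega f\le\mathrm{OPT}_k(x)+k(w-1)F^2\le\mathrm{OPT}_k(x)+kF/\epsilon.$$

There are at most $n/w\le\nu$ permitted cuts. By (4) and (5), line 2 adds $O(kF\ln(e\nu/k)/\epsilon)$ in expectation.

In line 3, a bin $B$ with noise $\xi$ has a height error of at most $\min\{F,|\xi|/|B|\}$. By (3), it adds at most $F|\xi|$ to the SSE, which has mean $2F/\epsilon$. □

## 5 CoarseFirst

One extra cut cannot isolate an interval, so Lemma 1 does not apply. We use a weaker property: if no single cut improves a structure by much, then nearby structures of the same kind can be compared with low sensitivity. CoarseFirst exploits this by locating the cuts at successively finer resolutions.

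In this section $2\le k\le n$, and $P$ and $P'$ have exactly $k-1$ cuts. For $1\le t<n$, let $D_{P,t}=\Pi_{P\cup\{t\}}-\Pi_P$, which is an orthogonal projection, and put
$$\gamma(P)=\max_t\|D_{P,t}\,x\| .$$
Then $\gamma(P)^2$ is the largest decrease in $f$ obtainable from one more cut, and $\gamma(P)$ has sensitivity at most 1.

The *trace* of $P$ at level $j$ is the set $\{\lceil t/2^j\rceil:t\in P\}$. Structures with the same trace form a *level-$j$ class*. Level-0 classes are singletons. For $j\ge1$, each level-$j$ class is a union of level-$(j-1)$ classes, which we call its *children*.

Each element of a trace splits at the next finer level in one of three ways. Hence, if $2^j\le2n$, a level-$j$ class has at most $3^{\kappa_j}$ children, where
$$\kappa_j=\min\{k,\,2n/2^j\}\ge1 .$$

The algorithm takes a starting level $J\ge0$ with $2^J\le2n$, and weights $\beta_1,\dots,\beta_J>0$ whose sum is at most $1/4$. Define
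$$\Phi_j(P)=f(P)-\Big(\sum_{i>j}\beta_i\Big)\gamma(P)^2,\qquad \Psi_j=\tfrac12(\Phi_j+\Phi_{j-1}).$$
For $P,P'$ in the same level-$j$ class, put $\mu=\max\{\gamma(P),\gamma(P')\}$ and
$$\rho_j(P,P')=\sqrt{\mu^2+\big(\Psi_j(P)-\Psi_j(P')\big)_+}-\mu .$$
This normalized comparison is in the spirit of the generalized exponential mechanism [18]. Here the normalizer $\mu$ itself depends on the data.

**Algorithm 3** CoarseFirst (sequence $x$, parameters $k,\epsilon,F,J,\beta$)

1. Select a level-$J$ class $C_J$ by the exponential mechanism with cost $\min_{P\in C}f(P)$, sensitivity $2F$ and budget $\epsilon/4$. If there is only one class, take it.
2. For $j=J,\dots,1$, select a child $C_{j-1}$ of $C_j$ by the exponential mechanism with sensitivity $5\cdot2^{j/2}$, budget $\beta_j\epsilon$, and cost
$$c_j(C)=\min_{P\in C}\ \max_{P'\in C_j}\rho_j(P,P').$$
3. Let $P$ be the only member of $C_0$. Release $y=x+z$ with independent $\mathrm{Lap}(2/\epsilon)$ noise.
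4. Choose $t$ to maximize $\|D_{P,t}\,y\|$, and return $\Pi_{P\cup\{t\}}\,y$.

### 5.1 Correctness

**Lemma 4** *If $P$ and $P'$ lie in the same level-$j$ class, then $\|\Pi_{P'}x-\Pi_Px\|_\infty\le2\cdot2^{j/2}\mu$.*

*Proof* Let $S^P_t$ be the sum of the first $t$ entries of $x-\Pi_Px$. It vanishes for $t\in\bar P$. If $l<t<l'$ for a bin $(l,l']$ of $P$, then
$$\gamma(P)^2\ge\|D_{P,t}\,x\|^2=\frac{(S^P_t)^2}{t-l}+\frac{(S^P_t)^2}{l'-t}.$$
Hence $|S_t^P|\le\gamma(P)\sqrt{\mathrm{dist}(t,\bar P)}$ for all $t$, and likewise for $P'$.

The prefix sums of $v=\Pi_{P'}x-\Pi_Px$ are $S^P_t-S^{P'}_t$. Every cut of either structure is within distance $2^j$ of a cut of the other. So at each $t\in\bar P\cup\bar P'$, one of the two terms vanishes and the other has absolute value at most $2^{j/2}\mu$. The vector $v$ is constant between consecutive such points, and the claim follows. □

**Lemma 5** *The function $\rho_j(P,P')$ has sensitivity at most $5\cdot2^{j/2}$. Algorithm 3 is $\epsilon$-DP.*

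*Proof* Let $r=2^{j/2}$ and $W=\mu^2+(\Psi_j(P)-\Psi_j(P'))_+$. Pass from $x$ to a neighbor, with $\mu$ and $W$ denoting the values at $x$.

The value of $\mu$ changes by at most 1. Each of $\mu^2$, $\gamma(P)^2$ and $\gamma(P')^2$ changes by at most $2\mu+1$. By (6) with $A=\Pi_{P'}-\Pi_P$, and by Lemma 4 at both inputs, $f(P)-f(P')$ changes by at most $2r(2\mu+1)$. The coefficient of $\gamma^2$ in $\Psi_j$ has absolute value at most $1/4$. The new value of $W$ is therefore at most
$$W+(2r+2)(2\mu+1)\le W+8r\sqrt W+4r\le(\sqrt W+4r)^2 .$$
By symmetry, $\sqrt W$ has sensitivity at most $4r$. Thus $\rho_j=\sqrt W-\mu$ has sensitivity at most $5r$.

Minima and maxima over fixed sets do not increase sensitivity, so the costs in lines 1 and 2 have the stated sensitivities. The budgets sum to at most $\epsilon/4+\epsilon/4+\epsilon/2$. □

### 5.2 Accuracy Analysis

We follow the potential $m_j=\min_{P\in C_j}\Phi_j(P)$. As $j$ decreases, $\Phi_j$ takes more credit for the final cut. This credit pays for the errors in selection.

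**Lemma 6** *For $1\le j\le J$,*
$$\mathbb E\,m_{j-1}\le\mathbb E\,m_j+O\Big(\frac{2^j\kappa_j^2}{\beta_j^3\epsilon^2}\Big).$$

*Proof* Condition on $C_j$ and let $c=c_j(C_{j-1})$. The child that contains a minimizer of $\Psi_j$ over $C_j$ has cost 0, and all costs are nonnegative. By (4),
$$\mathbb Ec^2=O\big(2^j\kappa_j^2/(\beta_j\epsilon)^2\big).$$

Let $P\in C_{j-1}$ attain the minimum that defines $c$, and let $P'\in C_j$ attain $m_j$. Then $\rho_j(P,P')\le c$, so
$$\Psi_j(P)-\Psi_j(P')\le c^2+2c\mu\le\frac{3c^2}{\beta_j}+\frac{\beta_j}2\big(\gamma(P)^2+\gamma(P')^2\big).$$
Since $\Phi_{j-1}=\Psi_j-\beta_j\gamma^2/2$ and $\Phi_j=\Psi_j+\beta_j\gamma^2/2$, this says that
$$m_{j-1}\le\Phi_{j-1}(P)\le\Phi_j(P')+3c^2/\beta_j=m_j+3c^2/\beta_j .$$
Taking expectations proves the lemma. □

**Lemma 7** *The output $h$ of Algorithm 3 satisfies $\mathbb E\|h-x\|^2\le\mathbb E\,m_0+O(\sqrt{kn}/\epsilon^2)$.*

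*Proof* Put $\eta=N_{k+1}(z)$. For every $t'$ we have $\|D_{P,t'}z\|\le\|\Pi_{P\cup\{t'\}}z\|\le\eta$. The selected $t$ therefore satisfies $\|D_{P,t}\,x\|\ge\gamma(P)-2\eta$, which implies
$$\|D_{P,t}\,x\|^2\ge\gamma(P)^2/2-4\eta^2.$$
By (3),
$$\|h-x\|^2\le f(P)-\|D_{P,t}\,x\|^2+\eta^2\le f(P)-\gamma(P)^2/2+5\eta^2\le m_0+5\eta^2 .$$
Lemma 2 gives $\mathbb E\eta^2=O(k\ln^2(en/k)/\epsilon^2)=O(\sqrt{kn}/\epsilon^2)$. □

### 5.3 Budget Assignment

We concentrate the budget near one level $j_0$, which need not be an integer, by setting
$$\beta_j=2^{-|j-j_0|/4}/60 .$$
These weights sum to less than $1/4$.

**Theorem 3** *Let $2\le k\le n$. With suitable parameters, Algorithm 3 is $\epsilon$-DP, returns at most $k+1$ bins, and has expected excess*

*(a) $O(kn/\epsilon^2)$ for unrestricted counts;*

*(b) $O\big(\frac{kF}\epsilon\ln\frac{en}{\epsilon F}\big)$ for counts at most $F$, if $\sqrt{kn}\le\epsilon F\le n$.*

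*Proof* For (a), take $J=\lceil\log_2n\rceil$ and $j_0=\log_2(2n/k)$. For (b), take $J=j_0=\lceil\log_2(\epsilon F/k)\rceil$. In both cases $2^J\le2n$, and
$$2^j\kappa_j^2\le k^22^{j_0}\,2^{-|j-j_0|}\qquad(1\le j\le J).$$
The terms in Lemma 6 then decay geometrically away from $j_0$. Together with Lemma 7, this gives
$$\mathbb E\|h-x\|^2\le\mathbb E\,m_J+O\big((k^22^{j_0}+\sqrt{kn})/\epsilon^2\big).$$

In case (a) there is only one level-$J$ class, so $m_J=\mathrm{OPT}_k(x)$. Also $k^22^{j_0}=2kn$.

In case (b), $k^22^{j_0}\le2k\epsilon F$ and $\sqrt{kn}\le\epsilon F$. A level-$J$ trace is a subset of a set of size $\lceil n/2^J\rceil\le2kn/(\epsilon F)$. By (5), there are at most $(2en/(\epsilon F))^k$ classes. Since $\Phi_J=f$, inequality (4) gives
$$\mathbb E\,m_J\le\mathrm{OPT}_k(x)+O\Big(\frac{kF}\epsilon\ln\frac{en}{\epsilon F}\Big).\qquad\square$$

As written, Algorithm 3 enumerates structures and may take time exponential in $k$.

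## 6 Lower Bounds

In this section $k\ge4$ and $\Lambda\ge e^{10}$, with $\Lambda$, $L$ and $F_*$ as in (2). Both $F=\infty$ and $\delta>0$ are allowed. Write $\tau=L/\epsilon$ and
$$k-1=3q+r,\qquad r\in\{0,1,2\},$$
so that $k/6\le q\le k/3$. For a parameter $\Gamma\in[e^{10},\Lambda]$, set
$$K=\Big\lceil\frac{\Gamma}{\ln\Gamma}\Big\rceil\le\frac{2\Gamma}{\ln\Gamma},\qquad d=\Big\lfloor\frac{\ln\Gamma}{8\epsilon}\Big\rfloor\ge\max\Big\{1,\frac{\ln\Gamma}{16\epsilon}\Big\}.$$

Our inputs have $qK$ candidate locations, arranged in $q$ groups of size $K$. One location in each group is *marked*, uniformly and independently. The marks determine the input.

### 6.1 Hiding the Marks

The following lemma is a packing argument of the kind used in [12].

**Lemma 8** *Suppose that moving one mark changes the input by at most $4d$ in $\ell_1$. If an $(\epsilon,\delta)$-DP mechanism outputs a set $S$ of at most $6q$ locations, then $S$ contains at most $q/2$ marked locations in expectation.*

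*Proof* We have $4d\epsilon\le\frac12\ln\Gamma$ and $\delta/\epsilon\le1/\Gamma$. By group privacy, if an event has probability $p$ after one mark is moved, then it had probability at most $\sqrt\Gamma\,(p+1/\Gamma)$ before.

Let $S_i$ be the part of $S$ in group $i$. Resample the mark of that group independently. The output on the new input is independent of the old mark, and so contains it with probability $\mathbb E|S_i|/K$. The original output therefore contains that mark with probability at most $\sqrt\Gamma\,(\mathbb E|S_i|/K+1/\Gamma)$. Summing over the groups gives at most
$$q\,(6\ln\Gamma+1)/\sqrt\Gamma\le q/2 .\qquad\square$$

This already gives a bound that holds for any number of output bins.

**Lemma 9** *For every $s\ge0$, $\mathcal E_s=\Omega(k\tau\min\{F,\tau\})$.*

*Proof* Take $\Gamma=\Lambda$, $H=\min\{F,d\}$ and $w=\lfloor d/H\rfloor$. Then $d/2\le wH\le d$ and $w\le L/\min\{1,\epsilon F\}$. It follows that $qKw\le n$, so we can take the locations to be disjoint intervals of length $w$.

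Let $x$ equal $H$ on the marked intervals and $0$ elsewhere. It has at most $2q+1\le k$ bins, so $\mathrm{OPT}_k(x)=0$. Moving a mark changes $x$ by at most $2d$ in $\ell_1$.

Call a location *high* if the output $h$ has mean at least $H/2$ on it. Let $S$ be the set of high locations if there are at most $2q$ of them, and let $S$ be empty otherwise. Let $X$ be the number of marks in $S$.

In either case, at least $q-X$ locations are marked but not high, or high but not marked. Each of them contributes at least $wH^2/4$ to the SSE. Lemma 8 gives
$$\mathbb E\|h-x\|^2\ge qwH^2/8\ge qdH/16 .\qquad\square$$

### 6.2 The Effect of Extra Bins

To capture the dependence on $s$, we need inputs on which the value of each cut can be bounded exactly. We use *dipoles*, each a positive entry followed by the opposite negative entry. A dipole disturbs no interval sum unless a cut separates its two entries.

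Let $g=\lfloor n/(2qK)\rfloor$. Since $n\ge k\Gamma$ and $K\le\Gamma/5$, we have
$$g\ge6,\qquad g\ge\frac n{q\Gamma},\qquad g(qK+1)\le n-2 .$$
We work first on a *core* of length $n-r$. The locations are the positions $g,2g,\dots,qKg$ of the core.

Let $P$ be a structure on the core. For a location $p\in P$, let $\omega_p$ be the sum of the reciprocal lengths of the two bins that meet at $p$. Let $\omega(P)$ be the sum of $\omega_p$ over all locations in $P$.

**Lemma 10** *Every structure satisfies $\omega(P)\le2|P|/3$. If $|P|=3q+1$, then $\omega(P)\le2q+4/g$.*

*Proof* Assign to each location $p\in P$ the cuts at distance less than $g/2$ from $p$, including $p$ itself. Let $c_p$ be their number. No cut is assigned twice. If no cut on one side of $p$ is assigned to it, the bin on that side has length at least $g/2$. Hence
$$\omega_p\le\begin{cases}4/g,&c_p=1,\\ 1+2/g,&c_p=2,\\ 2,&c_p\ge3.\end{cases}$$
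Since $g\ge6$, we get $\omega_p\le2c_p/3$ in all cases. This proves the first claim.

For the second claim, we must show that the deficit $2|P|/3-\omega(P)$ is at least $2/3-4/g$. This holds if some cut is unassigned, if some $c_p\ge4$, or if some $c_p=1$. Otherwise $3q+1$ is a sum of 2s and 3s, and such a sum contains at least two 2s. Each of them contributes at least $1/3-2/g$ to the deficit. □

Define
$$\sigma_0=0,\qquad \sigma_1=4q\Gamma/n,\qquad \sigma_s=2s/3\quad(s\ge2).$$
Since $4/g\le\sigma_1$, Lemma 10 implies

$$\omega(P)\le2q+\sigma_s\ \text{ if }|P|\le3q+s,\qquad \omega(P)\le2q+\sigma_s+2\ \text{ if }|P|\le3q+s+2. \tag{7}$$

**Lemma 11** *Let $0\le s\le q$, and let $M$ be a positive integer with $4(M+d)\le F$. Then $\mathcal E_s\ge2qdM-\sigma_sM^2$.*

*Proof* Put $b=M+d$. Let $M_p=b$ at marked locations and $M_p=M$ at the others. Define a vector $a$ on the core by $a_p=M_p$ and $a_{p+1}=-M_p$ at each location $p$, with zeros elsewhere.

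The core entries of the input are $b+a_i\in[0,2b]$. They are preceded by $r$ *leading entries*: none if $r=0$, the entry $4b$ if $r=1$, and the entries $0,4b$ if $r=2$. All counts lie in $[0,F]$. Moving one mark changes the input by at most $4d$ in $\ell_1$.

For a structure $P$ on the core, the error of the bin means on the core is
$$f_0(P)=\|a\|^2-\|\Pi_Pa\|^2.$$
Cutting after each leading entry, and at $p-1,p,p+1$ for each marked $p$, uses $r+3q=k-1$ cuts. Hence
$$\mathrm{OPT}_k(x)\le\|a\|^2-2qb^2. \tag{8}$$

The prefix sum $A_t$ of $a$ equals $M_t$ when $t$ is a location, and $0$ otherwise. These sums are nonnegative, so a bin $(l,l']$ contributes
$$\frac{(A_{l'}-A_l)^2}{l'-l}\le\frac{A_l^2+A_{l'}^2}{l'-l}$$
to $\|\Pi_Pa\|^2$. Let $X$ be the number of marked locations in $P$. Summing over the bins and using $\omega_p\le2$, we obtain
$$\|\Pi_Pa\|^2\le\sum_{\text{locations }p\in P}M_p^2\,\omega_p\le M^2\omega(P)+2(b^2-M^2)X. \tag{9}$$

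Now let $h$ be the output of a private mechanism with at most $k+s$ bins. Let $P$ be the set of positions inside the core at which $h$ changes value. There are two cases.

- If $h$ changes value after every leading entry, then $|P|\le3q+s$ and $\|h-x\|^2\ge f_0(P)$.
- Otherwise $|P|\le3q+s+2$ and $\|h-x\|^2\ge f_0(P)+2b^2$. Indeed, if the leading entries $0$ and $4b$ receive the same value, they contribute at least $8b^2$. If instead $4b$ receives the same value $v$ as the first core bin, let $\bar x\in[0,2b]$ be the mean of $x$ on that bin. By (3), the error beyond $f_0(P)$ is at least $(4b-v)^2+(v-\bar x)^2\ge2b^2$.

In both cases, (7), (8), (9) and $b\ge M$ give
$$\|h-x\|^2-\mathrm{OPT}_k(x)\ge2(b^2-M^2)(q-X)-\sigma_sM^2 .$$
Since $|P|\le3q+s+2\le6q$, Lemma 8 applies to the set of locations in $P$ and gives $\mathbb EX\le q/2$. Finally, $b^2-M^2\ge2dM$. □

Define the rates
$$T_0=kF\tau,\qquad T_1=\frac{kF_*}\epsilon\min\Big\{L,\ln\frac{en}{\epsilon F_*}\Big\},\qquad T_s=\min\Big\{kF\tau,\frac{k^2\tau^2}{\min\{s,k\}}\Big\}\quad(s\ge2).$$
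For $F=\infty$, these are the entries in the first column of rates in Table 1.

**Theorem 4** *If $k\ge4$ and $\Lambda\ge e^{10}$, then $\mathcal E_s=\Omega(T_s)$ for every $s\ge0$.*

*Proof* We always have $T_s\le kF\tau$. If $s>q$, we also have $T_s\le6k\tau^2$. So Lemma 9 proves the claim when $F\le\tau$ or $s>q$.

Assume that $F>\tau$ and $s\le q$. Then $F\ge8d$ for every admissible $\Gamma$. If $s=0$ and $F=\infty$, let $M\to\infty$ in Lemma 11. Otherwise take
$$M=\big\lfloor\min\{F/8,\ qd/\sigma_s\}\big\rfloor,$$
with $qd/0=\infty$. Both terms in the minimum are at least 1, and $4(M+d)\le F$. Lemma 11 gives
$$\mathcal E_s\ge qdM\ge\frac{qd}2\min\Big\{\frac F8,\frac{qd}{\sigma_s}\Big\}.$$

For $s\ne1$, take $\Gamma=\Lambda$. Then $d=\Theta(\tau)$, and the bound is $\Omega(T_s)$.

For $s=1$, take $\Gamma=\min\{\Lambda,\ e^{10}n/(\epsilon F_*)\}$, which is at least $e^{10}$. Then $qd/\sigma_1=dn/(4\Gamma)=\Omega(F_*)$, and
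$$d\ge\frac1{16\epsilon}\min\Big\{L,\ln\frac{en}{\epsilon F_*}\Big\}.$$
The bound is therefore $\Omega(T_1)$. □

## 7 The Optimal Error

**Theorem 5** *Let $k\ge4$, $0<\epsilon\le1$ and $\Lambda\ge e^{10}$. Suppose that the counts are unrestricted ($F=\infty$) or that privacy is pure ($\delta=0$). Then $\mathcal E_s=\Theta(T_s)$ for every $s\ge0$, as listed in Table 1.*

*Proof* Theorem 4 gives the lower bounds. For the upper bounds, note that a mechanism may use fewer bins than it is allowed. We therefore apply Theorem 1 with $\min\{s,2k\}$ extra bins.

Suppose that $F=\infty$. There is nothing to prove for $s=0$, and Theorem 3(a) covers $s=1$. Theorem 1 covers $s\ge2$, because $\min\{\ln(en/k),\ln(1+\epsilon/\delta)\}\le L+1$.

Suppose that $F<\infty$ and $\delta=0$. Theorem 2 gives $O(kF\tau)$ for every $s$, which settles $s=0$.

For $s\ge2$ and $\epsilon F\ge1$, we have $L=\ln(n/k)$, and Theorem 1 supplies the second term of $T_s$. If $\epsilon F<1$, the first term is the smaller one.

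For $s=1$ there are three ranges.

- If $\epsilon F>n$, then $T_1=kn/\epsilon^2$, and Theorem 3(a) applies.
- If $\sqrt{kn}\le\epsilon F\le n$, then $\ln(en/(\epsilon F))\le1+L/2\le L$, and Theorem 3(b) applies.
- If $\epsilon F<\sqrt{kn}$, then $\ln(en/(\epsilon F))\ge L/2$, and Theorem 2 applies. □

## 8 Related Work

The closest work is that of Xu et al. [20], from which we take the problem and both mechanism templates. Their analysis of NoiseFirst computes the expected error of a structure treated as fixed. Lemma 1 accounts for the fact that the structure is chosen from the same noise.

Later methods refine the grouping step. Acs et al. [1] and Li et al. [16] use absolute deviation, whose sensitivity does not depend on $F$. The partition of [16] is within an additive $O(n\log(n/\beta)/\epsilon)$ of optimal for their cost, with probability $1-\beta$. Zhang et al. [21] and Kellaris et al. [15] group noisy counts by squared error. Diakonikolas et al. [6] privately learn piecewise constant distributions in total variation distance. We know of no earlier matching bounds on the excess SSE over $\mathrm{OPT}_k$, or on its dependence on the number of published bins.

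In statistics, the noise is given rather than designed. For Gaussian noise, Bellec and Tsybakov [3] obtain an oracle inequality with leading constant one by aggregating all structures. Their estimator is not restricted to few bins. Gao et al. [9, Proposition 4.1] show that a three-piece signal observed with Laplace noise has minimax squared error $\Omega(\log^2n)$. That bound concerns one noise distribution, whereas Theorem 4 concerns all private mechanisms.

Several ideas in our proofs have precedents beyond those already cited. It is known from model aggregation that an estimator may need to leave a nonconvex benchmark class to obtain a small excess [2]. The contraction in Lemma 1 is a histogram analogue of the fact that hard thresholding improves when it keeps more coordinates than the benchmark [14, Lemma 1]. The multiscale design of Algorithm 3 is a form of chaining, which Błasiok et al. [4] use for private query release.

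## 9 Conclusion

Under the assumptions of Theorem 5, the price of privacy for squared-error histograms is now known up to constants for every number of extra bins. For unrestricted counts, the excess is unbounded with no extra bin, linear in $n$ with one, and at most polylogarithmic in $n$ with two, for fixed $k$ and $\epsilon$.

Some cases remain open. The lower bounds do not cover $k\le3$ or small $\Lambda$, and we have not optimized the constants. When both $F<\infty$ and $\delta>0$, our upper and lower bounds remain valid but do not always match. We also do not know whether the optimal error with one extra bin can be reached in polynomial time.
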